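\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}

\title{On the effective number of particles of Forward Filtering Backward
Smoothing, and the random coding exponent of the transition kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

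\begin{abstract}
Backward smoothing is the usual remedy for the path degeneracy of particle
filters. Its finite-sample, time-uniform guarantees rest on upper and lower
bounds on the transition density, and they do not say how many particles the
remedy really needs. We answer this question for the bootstrap filter, under
bounded likelihood ratios and mixing in several steps, with no bound on the
transition density. With $N$ particles and $K$ candidate ancestors per backward
move, the marginal smoother at lag $T-s$ is worth
$\max\{1,N/(T-s+1),N\eps_K\}$ independent draws, where $\eps_K$ is the error
probability of a random code of $K$ words sent through the transition kernel.
We prove a Hoeffding inequality with this sample size, and a matching lower
bound. This identifies the critical number of particles for every kernel in the
class, and its exact exponent in high dimension. It also yields a linear-cost
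smoother whose cost scales at most as the square root of the density bound that
governs accept-reject backward simulation.
\end{abstract}

\section{Introduction}

A \emph{state space model} consists of a hidden Markov chain $\{X_t\}_{t\ge0}$
on a Polish space $\X$, with initial law $\chi$ and kernel $Q$, and of
observations $\{Y_t\}_{t\ge 0}$ that are independent given the chain. We fix
the observations and write $g_t(x)$ for the likelihood of $Y_t$ when $X_t=x$.
The \emph{joint smoothing distribution} is
\[
\phi_{0:T|T}(\rmd x_{0:T})\propto\chi(\rmd x_0)g_0(x_0)
\prod_{t=1}^TQ(x_{t-1},\rmd x_t)g_t(x_t),
\]
and $\phi_{s|T}$ denotes its marginal at time $s$.

The ancestral lines of a particle filter approximate $\phi_{0:T|T}$, but with
$N$ particles they coalesce in about $N$ generations \citep{jmr,kjjs}. The
forward filtering backward smoothing algorithm (FFBSm; \citealp{hk,dga}) and the
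backward simulation algorithm (FFBSi; \citealp{gdw}) fight this degeneracy by
giving each particle new ancestors, weighted by the transition density $q$.
\citet{dgmo09,dgmo11} proved that the remedy works. If
$\sigma_-\le q\le\sigma_+$, the marginal smoother obeys a Hoeffding inequality
that is uniform in $s$ and $T$. They also made FFBSi linear in $N$ by an
accept-reject step. Their analysis was extended to additive functionals by
\citet{dds} and \citet{dlc}, and to online sampling by \citet{ow} and
\citet{moa}. \citet{dc} showed that the running time of the accept-reject step
can be heavy-tailed, and proved the stability of the Metropolis moves of
\citet{bg}.

These stability results use \emph{one-step} bounds on $q$. The filter needs no
such bounds, since mixing in $m$ steps is enough \citep{dm}. The difference
matters for sparse chains, lagged states and states with many coordinates, where
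$\sigma_-/\sigma_+$ is zero or exponentially small although the model forgets
quickly. In such models a backward move tends to return the true ancestor, and
it is unclear whether backward smoothing gains anything. A central limit theorem
cannot decide the matter, because it lets $N\to\infty$ with the model fixed.

In this paper we determine the order of the error. Let $\nu$ be the invariant
law of $Q$. Draw $Z_1,\dots,Z_K$ independently from $\nu$, send one of them,
chosen uniformly, through $Q$, and try to guess which one was sent. The best
guess is wrong with probability
\begin{equation}\label{eq:eps}
\eps_K=1-\frac1K\,\E\int\max_{i\le K}q(Z_i,x)\,\nu(\rmd x).
\end{equation}
This is Shannon's random coding error probability. We show that the smoother
which examines $K$ candidate ancestors per move (FFBSm when $K=N$) has effective
sample size
\begin{equation}\label{eq:neff}
\Neff=\max\Big\{1,\ \frac{N}{T-s+1},\ N\eps_K\Big\}
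\end{equation}
at time $s$. Theorem~\ref{thm:dev} is a Hoeffding inequality with $\Neff$ in the
exponent, and Theorem~\ref{thm:low} is a matching lower bound. Both hold for each
model in the class, with constants that do not involve $q$.

Backward smoothing therefore cures degeneracy exactly when $N\eps_N$ is large,
which can happen while $\eps_N$ itself is tiny. The critical number of particles
is
\begin{equation}\label{eq:nstar}
N_\star=\min\{K\ge1: K\eps_K\ge1\}.
\end{equation}
A time-uniform mean square error $\delta$ can be had at a cost of order
$N_\star/\delta$ per time step, and $N_\star\le5|q|_\infty^{1/2}$. The
accept-reject step, by comparison, spends of order $|q|_\infty$ evaluations on
each backward move when $N$ is large. For a chain with $d$ independent
coordinates we compute $\lim d^{-1}\log N_\star$ from the exponent of
\citet{g65}. This obstruction differs from the one of \citet{fs}, who observe all
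$d$ coordinates and show that the asymptotic variance grows exponentially.

The proofs start from the telescoping decomposition of \citet{dm} and
\citet{dgmo09}. The Dobrushin contraction of the backward matrices, used there,
is not available here. We replace it by a contraction of empirical variances,
obtained from a subset of regenerated particles. The idea that occasional
branching of backward paths gives stability is due to \citet{ow}, \citet{moa} and
\citet{dc}. What is new is the exact rate at which branching helps, and the
converse.

The scope of the results is as follows. We treat the bootstrap filter with
multinomial resampling. We assume that the likelihoods are bounded below, which
\citet{dgmo09} do not. The constants grow exponentially with $m$, so slowly
mixing models are not described sharply. The lower bounds do not concern
fixed-lag approximations, or methods that alter the forward pass.

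Section~\ref{sec:alg} defines the algorithms. Section~\ref{sec:joint} proves the
key estimate and applies it to the joint smoothing distribution.
Sections~\ref{sec:dev} and~\ref{sec:low} contain the deviation inequality and
the lower bound. Section~\ref{sec:cost} is about cost and high dimension.

\paragraph{Notations and Definitions}
We write $[N]=\{1,\dots,N\}$, $x_{s:t}=(x_s,\dots,x_t)$, $|h|_\infty=\sup|h|$ and
$\osc(h)=\sup h-\inf h$, and we set $1/0=\infty$. Test functions are bounded and
measurable. Throughout, $Q$ has an invariant probability $\nu$ and
$Q(x,\rmd x')=q(x,x')\nu(\rmd x')$. The density $q$ may vanish and may be
unbounded.

\section{Algorithms}\label{sec:alg}

The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\chi$. Put
$\omega_t^i=g_t(\xi_t^i)$ and $\Omega_t=\sum_i\omega_t^i$, and fix $K\in[N]$. At
time $t\ge1$, independently for $j\in[N]$, we draw
\begin{itemize}
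\item a parent $I_t^j$, equal to $i$ with probability
$\omega_{t-1}^i/\Omega_{t-1}$;
\item a position $\xi_t^j\sim Q(\xi_{t-1}^{I_t^j},\cdot)$;
\item a \emph{candidate set} $S_t^j$, uniform among the $K$-element subsets of
$[N]$ that contain $I_t^j$.
\end{itemize}
Let $\F_t$ be generated by all the variables up to time $t$, and $\G_t$ by the
positions and candidate sets only. Let $\zeta_t^j\in\X^{t+1}$ be the sequence of
positions along the ancestral line of particle $j$ of time $t$.

\subsection{Backward smoothing with $K$ candidates}

Define the backward matrices
\[
B_t(j,i)=\frac{\one\{i\in S_t^j\}\,\omega_{t-1}^i\,q(\xi_{t-1}^i,\xi_t^j)}
{\sum_{l\in S_t^j}\omega_{t-1}^l\,q(\xi_{t-1}^l,\xi_t^j)}.
\]
In the joint density of all the variables, $I_t^j$ appears in a single factor,
which is proportional to $B_t(j,I_t^j)$. Hence, for every $u$,
\begin{equation}\label{eq:rb}
\text{given $\G_u$, the parents $I_t^j$ ($t\le u$, $j\in[N]$) are independent,
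with laws $B_t(j,\cdot)$.}
\end{equation}
For $K=N$ this is well known; see \citet[Section 2.4]{dc}. The estimator is
\[
\hat\phi_{0:T|T}(h)=\sum_{i_{0:T}}\frac{\omega_T^{i_T}}{\Omega_T}
\prod_{t=1}^TB_t(i_t,i_{t-1})\,h(\xi_0^{i_0},\dots,\xi_T^{i_T})
=\sum_j\frac{\omega_T^j}{\Omega_T}\,\E[h(\zeta_T^j)\mid\G_T].
\]
Its marginal at time $s$ is written
$\hat\phi_{s|T}=\sum_i\omega_{s|T}^i\delta_{\xi_s^i}$. The choice $K=1$ gives
genealogical tracing, and $K=N$ gives FFBSm. In between, a backward move is a
conditional importance resampling step \citep{adh} started at the true parent,
in the spirit of \citet{bg}. For $K=2$ it is one step of Barker's algorithm.

\subsection{Backward simulation}

Given $\F_T$, draw $M$ independent trajectories from $\hat\phi_{0:T|T}$, and let
$\tilde\phi_{s|T}$ be their empirical measure at time $s$. For $M=\infty$ we set
$\tilde\phi_{s|T}=\hat\phi_{s|T}$. A candidate set need only be generated when a
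trajectory first visits its particle. The forward and backward passes together
therefore cost $O(N+MK)$ operations per time step.

We call \emph{backward smoother} any estimator whose conditional expectation
given the particle positions is the FFBSm estimator. This covers all the
estimators above, FFBSi with or without rejection sampling, the PaRIS algorithm
of \citet{ow}, and the algorithm of \citet{bg}. By Jensen's inequality, no
backward smoother has a smaller mean square error than FFBSm.

\subsection{The decoding error of the transition kernel}

Let $f(x,u)=\nu\{z:q(z,x)>u\}$, and let $\bar\nu$ be the product of $\nu$ and
Lebesgue measure on $[0,\infty)$. Then $\bar\nu(f)=1$. For $p\in[0,1]$ put
\[
\psi_K(p)=p-\frac{1-(1-p)^K}{K}=\frac1K\,\E(\mathrm{Bin}(K,p)-1)_+ .
\]

\begin{lem}\label{lem:eps}
\begin{enumerate}
\item[(i)] $\eps_K=\bar\nu(\psi_K(f))$, and
$\frac13p\min\{1,(K-1)p\}\le\psi_K(p)\le p\min\{1,(K-1)p\}$.
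\item[(ii)] $\eps_K$ increases to $1$, $\eps_K\le(K-1)\eps_2$, and
$(K+1)\eps_{K+1}\le K\eps_K+1$.
\item[(iii)] Let $\D\subset[N]$ have $r$ elements, let $S$ be a uniform
$K$-element subset of $[N]$, and let $k=|S\cap\D|$. With $\eps_0=0$, we have
$\E[k\eps_k]\ge r(r-1)K\eps_K/(3N^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
The expectation in \eqref{eq:eps} equals $\bar\nu(1-(1-f)^K)$, which gives the
formula for $\eps_K$. For integers $X\ge0$ we have
$(X-1)_+\le\min\{X,X(X-1)/2\}$. This gives the upper bound in (i), and
$\psi_K\le(K-1)\psi_2$. The rest of (ii) follows from
$K\psi_K(p)=p\sum_{l=0}^{K-1}\{1-(1-p)^l\}$.

For the lower bounds we may assume $K,r\ge2$. Given $k$, let
$X\sim\mathrm{Bin}(k,p)$. Its factorial moments of orders two and three satisfy
\[
m_2=p^2K(K-1)\frac{r(r-1)}{N(N-1)},\qquad m_3\le(K-1)p\,m_2 .
\]
By the Cauchy--Schwarz inequality,
$m_2^2\le\E(X-1)_+\,\E[X^2(X-1)]=(2m_2+m_3)\E(X-1)_+$. Hence
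\[
\E(X-1)_+\ge\frac{m_2}{2+(K-1)p}\ge\frac{r(r-1)}{N(N-1)}\,
\frac{Kp}{3}\min\{1,(K-1)p\}.
\]
Taking $r=N$ completes (i). Taking $p=f$, integrating against $\bar\nu$ and
using the upper bound in (i) gives (iii).
\end{proof}

\section{Mean square error for the joint smoothing distribution}\label{sec:joint}

The following assumptions hold in the rest of the paper.

\begin{assum}\label{a:g}
There is $\gamma<\infty$ such that, after rescaling, $1\le g_t\le\gamma$ for all $t$.
\end{assum}

\begin{assum}\label{a:q}
There are $m\ge1$ and $\sigma\in(0,1]$ such that
$\sigma\nu\le Q^m(x,\cdot)\le\sigma^{-1}\nu$ for all $x\in\X$.
\end{assum}

Together they amount to condition $(M)_m$ of \citet{dds}, who add a one-step
bound on $q$ in order to control the backward pass. Put
\[
\kappa=(2\gamma)^m/\sigma,\qquad b=\gamma^m/\sigma^2,\qquad n=m+1 .
\]
The letters $c$ and $C$, with or without subscripts, denote positive constants
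that depend only on $(m,\gamma,\sigma)$ and \emph{lie between two universal
powers of $\kappa$}. Those without subscripts may change from line to line.

Fix $T$ and write $\pi=\phi_{0:T|T}$. Let $\beta_T=g_T$ and
$\beta_t=g_tQ\beta_{t+1}$. If $t+m\le T$, then
$Q^m\beta_{t+m}\le\beta_t\le\gamma^mQ^m\beta_{t+m}$. Otherwise
$1\le\beta_t\le\gamma^m$. In both cases $\sup\beta_t\le b\inf\beta_t$. Under
$\pi$ the states form a Markov chain, with initial law proportional to
$\beta_0\chi$ and kernels
$P_t(x,\rmd x')=Q(x,\rmd x')\beta_t(x')/Q\beta_t(x)$. By the same bounds,
$P_{t+1}\cdots P_{t+m}(x,\cdot)$ is within a factor $b$ of the probability
proportional to $\beta_{t+m}\nu$. Therefore
\begin{equation}\label{eq:forget}
\osc(P_{t+1}\cdots P_sh)\le(1-1/b)^{\lfloor(s-t)/m\rfloor}\osc(h),
\qquad \phi_{s|T}\le b^2\nu\quad\text{for }s\ge m .
\end{equation}

Define $W_t^j=\beta_t(\xi_t^j)/\sum_l\beta_t(\xi_t^l)$. These weights lie in
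$[1/(bN),b/N]$, and $W_T^j=\omega_T^j/\Omega_T$. Let
\[
\E^\beta_t[z]=\E[\beta_t(\xi_t^1)z\mid\F_{t-1}]\big/\E[\beta_t(\xi_t^1)\mid\F_{t-1}].
\]
For $z\ge0$ this is within a factor $b$ of $\E[z\mid\F_{t-1}]$. For any
$\F_{t-1}$-measurable function $F$ on $[N]\times\X$,
\begin{equation}\label{eq:tilt}
\E^\beta_t\Big[\sum_iB_t(1,i)F(i,\xi_t^1)\Big]=\E^\beta_t[F(I_t^1,\xi_t^1)]
=\sum_iW_{t-1}^i\int P_t(\xi_{t-1}^i,\rmd x)F(i,x).
\end{equation}
Given $\F_{t-1}$, an average with weights $W_t^j$ is a self-normalized average of
i.i.d.\ variables, so Lemma~\ref{lem:sn} in the appendix applies to it. Let
$t<u\le T$, let $a^j$ be the ancestor at time $t$ of particle $j$ of time $u$,
and let $F\ge0$ be $\F_t$-measurable. Iterating \eqref{eq:tilt} and
Lemma~\ref{lem:sn}(d) gives, with $\varrho=1+2b^3/N$,
\begin{equation}\label{eq:prop}
\E\Big[\sum_jW_u^jF(a^j,\zeta_u^j)\Bigm|\F_t\Big]\le\varrho^{u-t}
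\sum_iW_t^i\,\E_\pi[F(i,X_{0:u})\mid X_{0:t}=\zeta_t^i].
\end{equation}
Conditional expectations under $\pi$ are always computed with the kernels $P_t$.
Including the initial step gives, for deterministic $F\ge0$,
\begin{equation}\label{eq:prop0}
\E\sum_jW_u^jF(\zeta_u^j)\le\varrho^{u+1}\E_\pi F(X_{0:u}).
\end{equation}

We now decompose the error. Let $h$ be a function on $\X^{T+1}$ with $\pi(h)=0$,
and let $H_t(x_{0:t})=\E_\pi[h\mid X_{0:t}=x_{0:t}]$. Define
\[
\tau_t^j=\E[H_t(\zeta_t^j)\mid\G_t],\qquad\mu_t=\sum_jW_t^j\tau_t^j,\qquad
V_t=\sum_jW_t^j(\tau_t^j-\mu_t)^2,
\]
with $H_{-1}=\mu_{-1}=V_{-1}=0$ and $\F_{-1}$ trivial. Then
$\mu_T=\hat\phi_{0:T|T}(h)$. By \eqref{eq:rb},
$\tau_t^j=\sum_iB_t(j,i)F_t(i,\xi_t^j)$ for $t\ge1$, where
$F_t(i,x)=\E[H_t(\zeta_{t-1}^i,x)\mid\G_{t-1}]$. Moreover
$\int P_t(\xi_{t-1}^i,\rmd x)F_t(i,x)=\tau_{t-1}^i$. So by \eqref{eq:tilt}, given
$\F_{t-1}$, the increment $\mu_t-\mu_{t-1}$ is the variable $R$ of
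Lemma~\ref{lem:sn} with $y_j=\tau_t^j-\mu_{t-1}$. This also holds for $t=0$. Let
$v_t=\E[y_1^2\mid\F_{t-1}]$. For $t\ge1$, Jensen's inequality and
\eqref{eq:tilt} give
\begin{equation}\label{eq:vt}
v_t\le b\,V_{t-1}+b\sum_iW_{t-1}^i\int P_t(\xi_{t-1}^i,\rmd x)
\{F_t(i,x)-\tau_{t-1}^i\}^2 .
\end{equation}
We split $\mu_T$ into a martingale $A$ and a drift $D$. By Lemma~\ref{lem:sn}(a),
\begin{equation}\label{eq:doob}
\mu_T=A+D,\qquad A=\sum_{t=0}^T\{\mu_t-\E[\mu_t\mid\F_{t-1}]\},\qquad
|D|\le\frac{b^2}{N}\sum_{t=0}^T\sqrt{v_t}.
\end{equation}

It remains to find how fast backward averaging reduces $V_t$. Fix $t$ with
$t+n\le T$. Give particle $i$ of time $t$ the \emph{label}
$\theta_t^i=\tau_t^i-\mu_t$, and let labels be inherited:
$\theta_u^j=\theta_{u-1}^{I_u^j}$. Put
\[
\bar\theta^j=\sum_iB_{t+n}(j,i)\theta_{t+m}^i
=\E[\theta_{t+n}^j\mid\G_{t+n}\vee\F_{t+m}],
\]
and, for $S\subset[N]$,
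\[
\Psi(S)=\int\min_{a\in\mathbb R}\sum_{i\in S}q(\xi_{t+m}^i,x)
(\theta_{t+m}^i-a)^2\,\nu(\rmd x),\qquad
\Phi=\binom{N-1}{K-1}^{-1}\sum_{|S|=K}\Psi(S).
\]
Each parent is selected with probability at least $1/(\gamma N)$. Summing over
the parent and the candidate set of particle $1$, we get
\begin{equation}\label{eq:loss}
\E[(\theta_{t+n}^1-\bar\theta^1)^2\mid\F_{t+m}]\ge\Phi/(\gamma N).
\end{equation}

\begin{prop}\label{prop:key}
Let $N\ge4\kappa$. Then $\E[\Phi\mid\F_t]\ge cN\eps_KV_t$. If the labels lie in
an interval of length one, then
$\E[e^{-\Phi}\mid\F_t]\le\exp(-cN\eps_KV_t)$.
\end{prop}

\begin{proof}
The first claim follows from the second by Jensen's inequality and by rescaling
the labels. We prove the second, conditionally on $\F_t$.

\emph{Regeneration.} At each time $u\in\{t+1,\dots,t+m\}$ the parents may be
generated as follows. Each particle is declared \emph{neutral} by an independent
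coin of bias $1/\gamma$. A neutral particle takes an independent uniform parent.
The others use the residual distribution. Let $\D_{t+1}$ be the set of neutral
particles of time $t+1$. For $u>t+1$, let $\D_u$ contain the first neutral child
of each member of $\D_{u-1}$ that has one.

Condition on all the coins, and on the uniform parents of times $t+2,\dots,t+m$.
This fixes the sets $\D_u$. The lines leading to the members of $\D_{t+m}$ are
disjoint from time $t+1$ on. Each starts at an independent uniform particle of
time $t$ and makes $m$ independent moves under $Q$. The pairs
$(\theta_{t+m}^i,\xi_{t+m}^i)$, $i\in\D_{t+m}$, are therefore i.i.d., with law
\[
\frac1N\sum_l\delta_{\theta_t^l}\otimes Q^m(\xi_t^l,\cdot)\ \ge\
\sigma\,\eta\otimes\nu,\qquad\text{where }\eta=\frac1N\sum_l\delta_{\theta_t^l}.
\]
Split this law into $\sigma\,\eta\otimes\nu$ and a remainder. We obtain a set
$\D$ that contains each member of $\D_{t+m}$ independently with probability
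$\sigma$. Given $\D$, the pairs indexed by $\D$ are i.i.d.\ with law
$\eta\otimes\nu$. In particular their labels are independent of their positions.

Let $r=|\D|$. A given particle has a neutral child with probability at least
$1-e^{-1/\gamma}\ge1/(2\gamma)$. Multinomial counts are negatively associated
\citep{jp}, so a product of nonnegative decreasing functions of distinct counts
has mean at most the product of the means. Thus, for $z\in[0,1]$,
$\E[z^{|\D_u|}\mid\D_{u-1}]\le\{1-(1-z)/(2\gamma)\}^{|\D_{u-1}|}$. Iterating,
\begin{equation}\label{eq:pgf}
\E z^r\le\{1-(1-z)/\kappa\}^N\le e^{-(1-z)N/\kappa}.
\end{equation}

\emph{Mean.} The function $\Psi$ is increasing in $S$. Hence
$\Phi\ge\Phi_\D:=\binom{N-1}{K-1}^{-1}\sum_{|S|=K}\Psi(S\cap\D)$. Let
$S'\subset\D$ have $k$ elements, and write $q_i=q(\xi_{t+m}^i,x)$. Averaging
first over the labels, with sums over $S'$ and $0/0=0$, gives
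\[
\E[\Psi(S')\mid\D]=\Var(\eta)\,\E\Big[\int\Big(\sum q_i-\frac{\sum q_i^2}{\sum q_i}\Big)
\nu(\rmd x)\Bigm|\D\Big]\ge\Var(\eta)\,k\eps_k,
\]
because $\sum q_i^2/\sum q_i\le\max q_i$. Also $\Var(\eta)\ge V_t/b$ and
$\binom NK/\binom{N-1}{K-1}=N/K$. By Lemma~\ref{lem:eps}(iii),
\begin{equation}\label{eq:meanphi}
\E[\Phi_\D\mid\D]\ge\frac{\eps_KV_t}{3b}\,\frac{r(r-1)}{N}.
\end{equation}

\emph{Lower tail.} We claim that, for every $S$ and $i\in S$,
\[
0\le\Psi(S)-\Psi(S\setminus\{i\})\le1,\qquad
\sum_{i\in S}\{\Psi(S)-\Psi(S\setminus\{i\})\}\le3\Psi(S).
\]
For the first claim, use in $\Psi(S)$ a minimizer $a$ for $S\setminus\{i\}$ that
lies in the range of the labels, and note that $\int q_i\,\rmd\nu=1$. For the
second, fix $x$ with $q_S=\sum_{i\in S}q_i>0$, and let $\bar a$ be the weighted
mean of the labels. If $q_i\le q_S/2$, removing $i$ lowers the minimal sum of
squares by
\[
\frac{q_iq_S}{q_S-q_i}(\theta_{t+m}^i-\bar a)^2\le2q_i(\theta_{t+m}^i-\bar a)^2 .
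\]
At most one index has $q_i>q_S/2$, and removing it lowers the sum by at most its
whole value. This proves the claim.

Each index belongs to $\binom{N-1}{K-1}$ sets of size $K$. It follows that
$0\le\Phi_\D-\Phi_{\D\setminus\{i\}}\le1$ and
$\sum_{i\in\D}(\Phi_\D-\Phi_{\D\setminus\{i\}})\le3\Phi_\D$.
Lemma~\ref{lem:sb} and \eqref{eq:meanphi} now give
\[
\E e^{-\Phi}\le\E\exp\{-w\,r(r-1)/N\},\qquad w=\eps_KV_t/(12b)\le1 .
\]
Let $a=1/(4\kappa)$. Since $N\ge1/a$, we have
$r(r-1)/N\ge(2a-1/N)r-a^2N\ge ar-a^2N$. By \eqref{eq:pgf} and
$1-e^{-wa}\ge wa/2$, the last expectation is at most
$\exp(wa^2N-2wa^2N)=\exp(-wa^2N)$.
\end{proof}

Write $\ell_{s,T}=\min\{T-s+1,1/\eps_K\}$, so that $\Neff=\max\{1,N/\ell_{s,T}\}$.
The next result shows that, as long as $T$ is at most of order $N$, the sample
size $N/\ell_{0,T}$ applies to every functional of the path.

\begin{thm}\label{thm:joint}
For all $K\le N$, all $T$, and all functions $h$ on $\X^{T+1}$,
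\[
\E\big|\hat\phi_{0:T|T}(h)-\phi_{0:T|T}(h)\big|^2\le
Ce^{CT/N}\,\frac{\ell_{0,T}}{N}\,\Var_\pi(h).
\]
\end{thm}

\begin{proof}
We may assume $\pi(h)=0$ and $\pi(h^2)\le1$. Put
$\Gamma=\varrho^{T+1}\le Ce^{CT/N}$. Jensen's inequality and \eqref{eq:prop0}
give $\E[V_t+\mu_t^2]\le\Gamma$ for all $t$. This settles the case $N\le C$, so
we may assume $N\ge4\kappa$ and $\varrho^n\le2$.

Fix $t\le T-n$. For random vectors $z=(z_j)$ let
$\|z\|^2=\E\sum_jW_{t+n}^jz_j^2$. The weights are $\G_{t+n}$-measurable, so
$\Pi=\E[\,\cdot\mid\G_{t+n}]$ is an orthogonal projection for this norm. Let
$\theta=(\theta_{t+n}^j)$, $\Delta_j=(H_{t+n}-H_t)(\zeta_{t+n}^j)$ and
$e_t=\pi((H_{t+n}-H_t)^2)$. By \eqref{eq:rb},
$\tau_{t+n}-\mu_t=\Pi(\theta+\Delta)$. Therefore
\[
\E V_{t+n}\le\|\theta+\Delta\|^2-\|(\mathrm{Id}-\Pi)(\theta+\Delta)\|^2
\le\|\theta+\Delta\|^2-\tfrac12\|(\mathrm{Id}-\Pi)\theta\|^2+\|\Delta\|^2 .
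\]
By \eqref{eq:prop} and \eqref{eq:prop0}, $\|\Delta\|^2\le\Gamma e_t$ and
$\|\theta+\Delta\|^2\le\varrho^n\E V_t+\Gamma e_t$. Here the cross term on the
right of \eqref{eq:prop} vanishes because $(H_t)$ is a $\pi$-martingale. By
\eqref{eq:loss} and Proposition~\ref{prop:key},
\[
\|(\mathrm{Id}-\Pi)\theta\|^2\ge\|\theta-\bar\theta\|^2\ge\E\Phi/(b\gamma N)
\ge c\eps_K\E V_t .
\]
Hence $\E V_{t+n}\le\varrho^n(1-c\eps_K)\E V_t+2\Gamma e_t$. Since
$\sum_te_t\le n$, unrolling the recursion gives
$\sum_t\E V_t\le C\Gamma^2/\eps_K$. This sum is also at most $(T+1)\Gamma$.

By Jensen's inequality and \eqref{eq:prop0}, the last term of \eqref{eq:vt} has
mean at most $b\Gamma\pi((H_t-H_{t-1})^2)$. Also $v_0\le b\pi(H_0^2)$. Thus
$\sum_t\E v_t\le C\Gamma^2\ell_{0,T}$. Finally, \eqref{eq:doob} and
Lemma~\ref{lem:sn}(a) give
\[
\E\mu_T^2\le2\Big(\frac{b^2}{N}+\frac{b^4(T+1)}{N^2}\Big)\sum_t\E v_t .\qedhere
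\]
\end{proof}

\section{Time-uniform deviation inequality}\label{sec:dev}

We turn to the marginals, for which no relation between $T$ and $N$ is needed.
In this section $h$ depends on $x_s$ only, $\phi_{s|T}(h)=0$ and $\osc(h)\le1$.
All the $\tau_t^j$ and $\mu_t$ then lie in one interval of length one.

For $t\le s$ we have $\tau_t^j=P_{t+1}\cdots P_sh(\xi_t^j)$. For $t>s$ we have
$F_t(i,x)=\tau_{t-1}^i$. So \eqref{eq:forget} and \eqref{eq:vt} give
\begin{equation}\label{eq:vmarg}
v_t\le1,\qquad\sum_{t\le s}\sqrt{v_t}\le mb,\qquad
v_t\le bV_{t-1}\quad\text{for }t>s .
\end{equation}
The following contraction takes the place of the uniform ergodicity of the
backward matrices.

\begin{prop}\label{prop:contr}
There are $c_1\le1$ and $C_1\ge1$ such that, if $N\eps_K\ge C_1$,
$s\le t\le T-n$ and $0\le\Lambda\le c_1N\eps_K$, then
\[
\E[e^{\Lambda V_{t+n}}\mid\F_t]\le e^{\Lambda(1-c_1\eps_K)V_t}.
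\]
\end{prop}

\begin{proof}
Put $\vartheta=(1+\Lambda)/N$. Then $\vartheta\le(C_1^{-1}+c_1)\eps_K$, so we
may take $\vartheta$ as small as needed. Let
\[
\bar U=\sum_jW_{t+n}^j(\bar\theta^j)^2,\qquad
U_u=\sum_jW_u^j(\theta_u^j)^2,\qquad\text{so that }U_t=V_t .
\]
By \eqref{eq:rb}, $\tau_{t+n}^j-\mu_t=\E[\bar\theta^j\mid\G_{t+n}\vee\F_t]$.
Thus $V_{t+n}\le\E[\bar U\mid\G_{t+n}\vee\F_t]$, and by Jensen's inequality it
suffices to bound $\E[e^{\Lambda\bar U}\mid\F_t]$.

By \eqref{eq:tilt} and \eqref{eq:loss},
\[
\E^\beta_{t+n}[(\bar\theta^1)^2]
=\E^\beta_{t+n}[(\theta_{t+n}^1)^2]-\E^\beta_{t+n}[(\theta_{t+n}^1-\bar\theta^1)^2]
\le U_{t+m}-\frac{\Phi}{b\gamma N}.
\]
Lemma~\ref{lem:sn}(d) therefore gives
\[
\E[e^{\Lambda\bar U}\mid\F_{t+m}]\le
\exp\Big\{\Lambda'U_{t+m}-\frac{\Lambda\Phi}{b\gamma N}\Big\},
\qquad\Lambda'=\Lambda(1+8b^3\vartheta).
\]
Since $\E^\beta_u[(\theta_u^1)^2]=U_{u-1}$, we can apply the same lemma $m$ more
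times. For small $\vartheta$ the successive parameters stay below $4\Lambda$,
and we obtain
\[
\E[e^{2\Lambda'U_{t+m}}\mid\F_t]\le e^{2\Lambda(1+C\vartheta)V_t}.
\]
As $2\Lambda\le b\gamma N$, Jensen's inequality and Proposition~\ref{prop:key}
give
\[
\E[e^{-2\Lambda\Phi/(b\gamma N)}\mid\F_t]\le
\E[e^{-\Phi}\mid\F_t]^{2\Lambda/(b\gamma N)}\le e^{-2c\Lambda\eps_KV_t}.
\]
By the Cauchy--Schwarz inequality,
$\E[e^{\Lambda\bar U}\mid\F_t]\le\exp\{\Lambda(1+C\vartheta-c\eps_K)V_t\}$.
It remains to choose $c_1$ small and $C_1$ large.
\end{proof}

\begin{thm}\label{thm:dev}
For all $K\le N$, all $M$, all $s\le T$, all $\delta>0$ and all functions $h$ on
$\X$ with $\osc(h)\le1$,
\begin{align*}
\PP\big(|\hat\phi_{s|T}(h)-\phi_{s|T}(h)|\ge\delta\big)&\le8e^{-c\Neff\delta^2},\\
\PP\big(|\tilde\phi_{s|T}(h)-\phi_{s|T}(h)|\ge\delta\big)&\le
10e^{-c\min\{M,\Neff\}\delta^2},
\end{align*}
where $\Neff$ is defined in \eqref{eq:neff}.
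\end{thm}

\begin{proof}
The second bound follows from the first and Hoeffding's inequality given $\F_T$.
For the first, write $\ell=\ell_{s,T}$. We may assume $\delta\le1$ and
$N/\ell\ge C_1$, since otherwise the bound is trivial for $c\le1/C_1$. Let
$\Sigma_1=\sum_t\sqrt{v_t}$ and $\Sigma_2=\sum_tv_t$. We claim that
\begin{equation}\label{eq:claim}
\E e^{c\Sigma_1/\ell}\le6,\qquad
\E e^{a\Sigma_2}\le e^{Ca\ell}\quad\text{for }0\le a\le cN/\ell^2 .
\end{equation}
If $\ell=T-s+1$, this is clear, because $\Sigma_2\le\Sigma_1\le mb+\ell$.

Suppose that $\ell=1/\eps_K$. For $t\ge s$ and $0\le\Lambda\le c_1N/\ell$,
Proposition~\ref{prop:contr} shows that
\[
\exp\Big\{\Lambda V_{t+kn}+\frac{c_1\Lambda}{\ell}\sum_{l<k}V_{t+ln}\Big\},
\qquad 0\le k\le(T-t)/n,
\]
is a supermartingale. Its initial value is at most $e^\Lambda$. H\"older's
inequality over the $n$ residue classes gives
$\E\exp\{c_1\Lambda(n\ell)^{-1}\sum_{t=s}^TV_t\}\le e^\Lambda$. With
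\eqref{eq:vmarg}, this proves the second part of \eqref{eq:claim}.

Proposition~\ref{prop:contr} and Jensen's inequality also give
$\E[V_{t+n}\mid\F_t]\le(1-c_1/\ell)V_t$. Since $V_t\le1$, it follows that
$\E[\sum_{u=t}^T\sqrt{V_u}\mid\F_t]\le2n\ell/c_1$ for all $t\ge s$. Expanding a
$k$th power over ordered times and conditioning successively, we find
\[
\E\Big(\sum_{u=s}^T\sqrt{V_u}\Big)^k\le k!\,(2n\ell/c_1)^k .
\]
Hence $\E\exp\{c_1(4n\ell)^{-1}\sum_{u=s}^T\sqrt{V_u}\}\le2$. With
\eqref{eq:vmarg}, this proves the first part of \eqref{eq:claim}.

We now use \eqref{eq:doob}. By Lemma~\ref{lem:sn}(b),
$\E\exp(2\lambda A-16b^2\lambda^2\Sigma_2/N)\le1$ for $|\lambda|\le N/(4b)$. The
Cauchy--Schwarz inequality and \eqref{eq:claim} then give
$\E e^{\lambda A}\le\exp(C\lambda^2\ell/N)$ for $|\lambda|\le cN/\ell$. Taking
$|\lambda|$ to be a small multiple of $\delta N/\ell$ yields
$\PP(|A|\ge\delta/2)\le2e^{-c\delta^2N/\ell}$. Finally,
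$\PP(|D|\ge\delta/2)\le\PP(\Sigma_1\ge\delta N/(2b^2))\le6e^{-c\delta N/\ell}$.
\end{proof}

\section{A matching lower bound}\label{sec:low}

We measure degeneracy by
\[
O_{s,T}=\E\sum_i(\omega_{s|T}^i)^2\ \ge\ 1/N .
\]
This is the probability that two backward trajectories use the same particle at
time $s$. One difficulty is that backward moves may miss the true parent much
more often than $\eps_K$ suggests, because its close relatives can resemble it.
We show that such moves do not help.

Call two particles $i,l$ of time $t\ge m$ \emph{related}, written $i\sim l$, if
they have the same ancestor at time $t-m$. The equivalence classes are called
\emph{families}.

\begin{lem}\label{lem:far}
Let $t\ge m$. The family of any given particle of time $t$ has mean size at most
$C$. Moreover, for each $j$,
\[
\E\sum_lB_{t+1}(j,l)\one\{l\not\sim I_{t+1}^j\}\le C\eps_K .
\]
\end{lem}

\begin{proof}
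Fix two particles $i\ne l$ of time $t$. Their ancestral lines down to time $t-m$
involve at most $2m$ parent choices, and each value of a parent has conditional
probability at most $\gamma/N$. Given $\F_{t-m}$, the joint law of the two lines,
indices and positions included, is thus at most $\gamma^{2m}$ times the law
obtained with uniform parents. With uniform parents, the lines meet with
probability at most $m/N$. Given disjoint lines of indices, the two end points
are independent $Q^m$-moves. Hence
\begin{equation}\label{eq:pair}
\PP(i\sim l)\le C/N,\qquad\PP(\xi_t^i\in\cdot)\le C\nu,\qquad
\PP(i\not\sim l,\ (\xi_t^i,\xi_t^l)\in\cdot)\le C\,\nu\otimes\nu .
\end{equation}
The first claim follows.

For the second we use a truncated union bound, as in the theory of random codes
\citep{ppv}. Write $q_i=q(\xi_t^i,x)$. If $I_{t+1}^j=i$ and $\xi_{t+1}^j=x$, then
$B_{t+1}(j,l)\le\gamma\min\{1,q_l/q_i\}$. The quantity to be bounded is therefore
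at most
\[
\frac{\gamma^2}{N}\sum_i\int\E\min\Big\{q_i,\sum_{l\in S^i,\ l\not\sim i}
q_i\wedge q_l\Big\}\,\nu(\rmd x),
\]
where $S^i$ is a uniform $K$-element set containing $i$, independent of $\F_t$.

Fix $x$, write $f=f(x,\cdot)$, and let $u_0=\inf\{u\ge0:(K-1)f(u)\le1\}$. By
right continuity, $(K-1)f(u_0)\le1$. Bound the minimum by its first entry if
$q_i\le u_0$, and by its second entry otherwise. By \eqref{eq:pair}, the
expectation is at most $C$ times
\[
\int_0^{u_0}f(u)\,\rmd u+(K-1)\int_0^\infty f(u\vee u_0)f(u)\,\rmd u
\le2\int_0^\infty f\min\{1,(K-1)f\}\,\rmd u .
\]
Integrating over $x$ and using Lemma~\ref{lem:eps}(i) completes the proof.
\end{proof}

We also need to follow the weight of a line of descent. Fix a particle of some
time $t$, and let $x_u$ be the sum of $W_u^j$ over its descendants $j$ at time
$u\ge t$. By \eqref{eq:tilt}, given $\F_{u-1}$, the increment $R=x_u-x_{u-1}$ is
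as in Lemma~\ref{lem:sn}, with $y_j=\one\{j\text{ is a descendant}\}-x_{u-1}$.
Write $x=x_{u-1}$. Then $\E^\beta_u[y_1^2]=x(1-x)$ and
$\E^\beta_u|y_1|=2x(1-x)$. So, conditionally on $\F_{u-1}$,
\begin{equation}\label{eq:wf}
\begin{gathered}
|\E R|\le C\frac{x(1-x)}{N},\qquad
c\frac{x(1-x)}{N}\le\E R^2\le C\frac{x(1-x)}{N},\\
\E|R|^3\le C\frac{x(1-x)}{N}\Big(\frac xN+\frac1{N^2}\Big)^{1/2}.
\end{gathered}
\end{equation}

\begin{prop}\label{prop:short}
There is $c_2$ such that, if $s\ge m$ and
$1\le L:=T-s+1\le c_2\min\{N,1/\eps_K\}$, then $O_{s,T}\ge cL/N$.
\end{prop}

\begin{proof}
Given $\F_T$, draw $J$ and $J'$ independently with law $W_T$. Let $J_t$ and
$J'_t$ be their true ancestors at time $t$. Let $(\hat J_t)$ be the backward
chain that starts at $\hat J_T=J$ and moves according to the matrices $B_t$,
using fresh randomness.

\emph{The true lines meet.} Let $x_u^i$ be the weight of the descendants of
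particle $i$ of time $s$, and put $a_k(u)=\E\sum_i(x_u^i)^k$. Then $a_1=1$,
$1/N\le a_2(s)\le b/N$ and $a_3(s)\le b^2/N^2$. Expand the square and the cube,
and use \eqref{eq:wf} with $(x/N+1/N^2)^{1/2}\le x+1/N$. This gives
\[
\frac{c-Ca_2(u-1)}{N}\le a_2(u)-a_2(u-1)\le\frac CN,\qquad
a_3(u)-a_3(u-1)\le C\Big(\frac{a_2(u-1)}{N}+\frac1{N^2}\Big).
\]
Thus $a_2(u)\le CL/N$ for $s\le u\le T$. For $c_2$ small it follows that
$a_2(T)\ge cL/N$ and $a_3(T)\le CL^2/N^2$. The variable $Z=x_T^{J_s}$ satisfies
$\E Z=a_2(T)$ and $\E Z^2=a_3(T)$.

\emph{The backward chain stays in the right family.} For $s\le t\le T$ and $c_2$
small, \eqref{eq:rb} and \eqref{eq:prop} give
\begin{equation}\label{eq:spine}
\PP(\hat J_t=j\mid\F_t)=\PP(J_t=j\mid\F_t)\le\varrho^LW_t^j\le2b/N .
\end{equation}
Say that the chain \emph{escapes} at time $t\in\{s+1,\dots,T\}$ if $\hat J_{t-1}$
is not related to the true parent of $\hat J_t$. By \eqref{eq:spine} and
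Lemma~\ref{lem:far}, this has probability at most $C\eps_K$. For the same
reasons, the family of $J_s$ has mean size at most $C$.

Let $\mathcal A$ be the event that there is no escape and that the family of
$J_s$ has at most $r$ members. Then $\PP(\mathcal A^c)\le CL\eps_K+C/r$. The
parents of related particles are related. So on $\mathcal A$, backward induction
gives $\hat J_s\sim J_s$.

\emph{Conclusion.} Choose $c_2$ small and $r\le C$ large, so that
$\PP(\mathcal A^c)\le a_2(T)^2/(4a_3(T))$. Then
\[
\PP(\mathcal A,\ J'_s=J_s)=\E[Z\one_{\mathcal A}]\ge
a_2(T)-\{a_3(T)\PP(\mathcal A^c)\}^{1/2}\ge a_2(T)/2 .
\]
On this event, $\hat J_s$ and $J'_s$ lie in the same family, of size at most $r$.
Now condition on $\G_T\vee\F_s$. The families of time $s$ are then fixed. By
\eqref{eq:rb}, $\hat J_s$ and $J'_s$ are independent with law $\omega_{s|T}$.
Summing over the families $\mathsf F$,
\[
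\frac{a_2(T)}2\le\E\sum_{|\mathsf F|\le r}
\Big(\sum_{i\in\mathsf F}\omega_{s|T}^i\Big)^2\le r\,O_{s,T}.\qedhere
\]
\end{proof}

Let $\alpha=\sup_x\nu(\{x\})$, which is zero when $\nu$ has no atoms. Define the
\emph{time-uniform error}
\[
\mathcal E(N,K,M)=\sup_{s\le T<\infty}\ \sup_{|h|_\infty\le1}
\E|\tilde\phi_{s|T}(h)-\phi_{s|T}(h)|^2 .
\]
The time-uniform error of any other backward smoother is defined in the same way.

\begin{thm}\label{thm:low}
For all $K\le N$ and all $m\le s\le T$,
\begin{equation}\label{eq:ess}
\frac{e^{-C}}{\Neff}\le O_{s,T}\le\frac{C}{\Neff},\qquad
\sup_{|h|_\infty\le1}\E|\hat\phi_{s|T}(h)-\phi_{s|T}(h)|^2\ge
\frac{O_{s,T}}2-b^2\alpha .
\end{equation}
Moreover, for all $1\le M\le\infty$,
\begin{equation}\label{eq:risk}
c\Big(\frac1M+\frac1{1+N\eps_K}\Big)-b^2\alpha\ \le\ \mathcal E(N,K,M)\ \le\
C\Big(\frac1M+\frac1{1+N\eps_K}\Big).
\end{equation}
\end{thm}

\begin{proof}
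Let $(\mathsf A_k)$ be a finite partition of $\X$, and let
$h=\sum_k\pm\one_{\mathsf A_k}$ with independent uniform signs. Averaged over the
signs, the mean square error equals
\begin{equation}\label{eq:signs}
\E\sum_k\{\hat\phi_{s|T}(\mathsf A_k)-\phi_{s|T}(\mathsf A_k)\}^2\ge
\tfrac12O_{s,T}-\max_k\phi_{s|T}(\mathsf A_k).
\end{equation}
The partition can be chosen with $\max_k\nu(\mathsf A_k)$ arbitrarily close to
$\alpha$. With \eqref{eq:forget}, this gives the last inequality of
\eqref{eq:ess}.

Appending to the state an unobserved uniform coordinate, drawn afresh at each
step, makes $\alpha=0$. It changes neither the weights, nor $\eps_K$, nor
$(m,\gamma,\sigma)$. So $O_{s,T}\le C/\Neff$ follows from Theorem~\ref{thm:dev}.
The upper bound in \eqref{eq:risk} follows from the same theorem.

Let $L_0=\lfloor c_2\min\{N,1/\eps_K\}\rfloor$. If $L_0\ge1$, apply
Proposition~\ref{prop:short} with $T=s+L_0-1$. If $L_0=0$, use $O_{s,T}\ge1/N$.
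In both cases $\sup_TO_{s,T}\ge c/(1+N\eps_K)$. For $\tilde\phi_{s|T}$,
inequality \eqref{eq:signs} holds with $O_{s,T}$ replaced by
$1/M+(1-1/M)O_{s,T}$, which is at least $\max\{1/M,O_{s,T}\}$. This proves the
lower bound in \eqref{eq:risk}.

It remains to bound $O_{s,T}$ from below for arbitrary $T$. If $L_0=0$ or
$N\le C$, then $1/\Neff\le C/N\le CO_{s,T}$. Otherwise let
$u=\min\{T,s+L_0-1\}$, so that $O_{s,u}\ge c/\Neff$ by
Proposition~\ref{prop:short}. Let $x_t$, $u\le t\le T$, be the weight of the
descendants of a particle $j$ of time $u$. We bound $\E[x_T\mid\F_u]$ by the
exponential transform that is classical for fixation probabilities in population
genetics. For all real $z$ we have $e^z\ge1+z+z^2/2+z^3/6$. With \eqref{eq:wf},
this gives, for $a>0$,
\[
\E[e^{a(x_t-x_{t-1})}\mid\F_{t-1}]\ge1+\frac{x_{t-1}(1-x_{t-1})}{N}
\Big(-Ca+ca^2-\frac{Ca^3}{\sqrt N}\Big).
\]
The bracket is nonnegative for a suitable constant $1\le a\le C$ and all
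$N\ge C$. So $e^{ax_t}$ is a submartingale, and by convexity
\[
(e^a-1)\,\E[x_T\mid\F_u]\ge\E[e^{ax_T}\mid\F_u]-1\ge ax_u\ge\frac{a}{bN}.
\]
By \eqref{eq:rb}, $\omega_{u|T}^j=\E[x_T\mid\G_T]$. Hence
$\E[\omega_{u|T}^j\mid\G_u]\ge e^{-C}\omega_u^j/\Omega_u$. Now
$\omega_{s|T}=\omega_{u|T}B_u\cdots B_{s+1}$, and these matrices are
$\G_u$-measurable. Therefore
$\E[\omega_{s|T}^i\mid\G_u]\ge e^{-C}\omega_{s|u}^i$. Jensen's inequality gives
$O_{s,T}\ge e^{-2C}O_{s,u}$.
\end{proof}

These results also locate the change from quadratic to linear error growth for
additive functionals $\sum_sh_s(x_s)$ with $|h_s|_\infty\le1$. By
\eqref{eq:forget}, such a functional has variance at most $C(T+1)$ under $\pi$,
so Theorem~\ref{thm:joint} applies. In the other direction, choose independent
signs for each $s$. The lower bounds \eqref{eq:signs} then add up. Thus, if
$\alpha=0$ and $2m\le T\le N$, the worst mean square error is of order
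$T\min\{T,1/\eps_K\}/N$, up to factors depending only on $(m,\gamma,\sigma)$.

\section{The critical number of particles and the cost of smoothing}\label{sec:cost}

The number $N_\star$ defined in \eqref{eq:nstar} is finite by
Lemma~\ref{lem:eps}(ii). Let
$\mathsf I=\iint q\log q\,\rmd\nu\,\rmd\nu$ be the mutual information between two
consecutive states of the stationary chain.

\begin{prop}\label{prop:nstar}
We have $\eps_2^{-1/2}\le N_\star\le\lceil1/\eps_2\rceil$ and
\[
N_\star\le\min\big\{5|q|_\infty^{1/2},\ 14(\mathsf I+2)e^{\mathsf I/2}\big\}.
\]
\end{prop}

\begin{proof}
The first two bounds follow from Lemma~\ref{lem:eps}(ii) and $\eps_2\le1/2$. For
$a\ge1$ let
\[
p=\iint(q\wedge a)\,\rmd\nu\,\rmd\nu=\bar\nu(f\one\{u<a\}).
\]
The function $\psi_K$ is nonnegative and convex. So Jensen's inequality and
Lemma~\ref{lem:eps}(i) give
\[
\eps_K\ge a\,\psi_K(p/a)\ge\frac p3\min\{1,(K-1)p/a\}.
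\]
Hence $K\eps_K\ge1$ as soon as $K\ge1+3\sqrt a/p$, and so $N_\star\le5\sqrt a/p$.
For $a=|q|_\infty$ we have $p=1$. For $a=e^{\mathsf I+2}$, note that
$\iint q\,(\log q)_+\,\rmd\nu\,\rmd\nu\le\mathsf I+1$. Markov's inequality then
gives $p\ge\iint q\,\one\{q\le a\}\,\rmd\nu\,\rmd\nu\ge1/(\mathsf I+2)$.
\end{proof}

The square root cannot be improved. Let $X_t$ consist of the last $m\ge2$ letters
of an i.i.d.\ uniform sequence over an alphabet of size $k$. Then A\ref{a:q}
holds with $\sigma=1$, and $|q|_\infty=e^{\mathsf I}=k^{m-1}$. Here
$f=k^{1-m}\one\{u<k^{m-1}\}$, so $N_\star$ is of order $k^{(m-1)/2}$.

\begin{thm}\label{thm:cost}
There is $c_3$ such that the following holds whenever $0<\delta\le c_3$ and
$\alpha\le\delta$.
\begin{enumerate}
\item[(i)] Every backward smoother with time-uniform error at most $\delta$ uses
at least $N_\star$ particles.
\item[(ii)] The least cost $N+MK$ for which $\mathcal E(N,K,M)\le\delta$ lies
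between $cN_\star/\delta$ and $CN_\star/\delta$. This order is attained by
$K=N_\star$, $M=\lceil C/\delta\rceil$ and $N=MK$.
\item[(iii)] If $K=2$ is imposed, the least cost lies between $c/(\delta\eps_2)$
and $C/(\delta\eps_2)$.
\end{enumerate}
\end{thm}

\begin{proof}
For $c_3$ small, \eqref{eq:risk} shows that $\mathcal E(N,K,M)\le\delta$ implies
\[
M\ge c/\delta\qquad\text{and}\qquad N\eps_K\ge c/\delta\ge1 .
\]
Every backward smoother has time-uniform error at least $\mathcal E(N,N,\infty)$.
In case (i) we thus get $N\eps_N\ge1$, so that $N\ge N_\star$.

For (ii), suppose first that $K\ge N_\star$. Then $MK\ge cN_\star/\delta$. If
$K<N_\star$, Lemma~\ref{lem:eps}(ii) gives
$\eps_K\le\eps_{N_\star}\le2/N_\star$, and so $N\ge cN_\star/\delta$. Conversely,
the stated choice has $N\eps_K\ge M$, and the upper bound in \eqref{eq:risk}
applies. Claim (iii) follows in the same way from \eqref{eq:risk} with $K=2$.
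\end{proof}

The tuning in (ii) has a cost linear in $N$, a deterministic number of backward
moves, and no use for a bound on $q$. It draws few trajectories and searches many
candidates for each. When $N_\star$ is of order $\eps_2^{-1/2}$, as in the example
above, the factor in front of $1/\delta$ is the square root of the one needed with
a single Barker step.

We finish with a chain made of $d$ independent coordinates. Let $\mathsf p$ be a
transition matrix on a finite set $\mathsf E$, with positive entries and with
rows that are not all equal. Let $\varpi$ be its invariant law. Take
$\X=\mathsf E^d$ and $Q=\mathsf p^{\otimes d}$. The likelihoods are arbitrary
functions of all the coordinates, subject to A\ref{a:g} with $\gamma$ independent
of $d$. Define
\[
E_0(\rho)=-\log\sum_y\Big(\sum_x\varpi(x)\,\mathsf p(x,y)^{1/(1+\rho)}\Big)^{1+\rho},
\qquad R_\star=\max_{0\le\rho\le1}\frac{E_0(\rho)}{1+\rho}.
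\]
We use the random coding theorem and its converse for the average code
\citep{g65,g73}. They state that $\eps_K\le(K-1)^\rho e^{-dE_0(\rho)}$ for
$K\ge2$ and $\rho\in[0,1]$, and that for $K=\lceil e^{dR}\rceil$ with $R>0$,
\begin{equation}\label{eq:gal}
\lim_{d\to\infty}-\frac1d\log\eps_K=E_{\mathrm r}(R):=
\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}.
\end{equation}
The function $E_0$ is increasing, and positive on $(0,1]$.

\begin{cor}\label{cor:dim}
There is $a_0=a_0(\mathsf p,\gamma)$ such that the following holds for every
$a\ge a_0$, as $d\to\infty$. The least number of particles with which some
backward smoother reaches time-uniform error $d^{-a}$ is
$\exp\{dR_\star+o(d)\}$. The least cost $N+MK$ is also $\exp\{dR_\star+o(d)\}$.
If $K=2$ is imposed, the least cost is $\exp\{dE_0(1)+o(d)\}$.
\end{cor}

\begin{proof}
For some $m=O(\log d)$ we have $|\mathsf p^m(x,y)/\varpi(y)-1|\le1/(2d)$ for all
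$x,y$. Then A\ref{a:q} holds with $\sigma=1/2$. So $\kappa$, and with it every
$C$ and $1/c$, is at most a power of $d$. The number $\alpha$ is exponentially
small. Theorem~\ref{thm:cost} therefore applies with $\delta=d^{-a}$, and it
remains to find the exponents of $N_\star$ and $\eps_2$.

By \eqref{eq:gal}, for $K=\lceil e^{dR}\rceil$,
\[
\lim_{d\to\infty}\frac1d\log(K\eps_K)=\min_{0\le\rho\le1}\{(1+\rho)R-E_0(\rho)\}.
\]
This is negative for $R<R_\star$ and positive for $R>R_\star$. Since $K\eps_K$ is
increasing in $K$, we get $d^{-1}\log N_\star\to R_\star$. Finally,
$\eps_K/K\le\eps_2\le e^{-dE_0(1)}$. Letting $R\downarrow0$ in \eqref{eq:gal}
gives $-d^{-1}\log\eps_2\to E_0(1)$.
\end{proof}

As an illustration, let each coordinate be a bit that flips with probability
$0.1$. With $z=1/(1+\rho)$,
\[
\frac{E_0(\rho)}{1+\rho}=(1-z)\log2-\log(0.1^z+0.9^z).
\]
This function of $z$ is concave and has a negative derivative at $z=1/2$. Hence
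$R_\star=E_0(1)/2=\frac12\log1.25$. The relevant scales are the following, the
first two up to factors $e^{o(d)}$.
\begin{center}
\begin{tabular}{llc}
\hline
critical number of particles, and optimal cost & $N_\star$ & $(1.118\ldots)^d$\\
cost with one Barker step & $1/\eps_2$ & $1.25^d$\\
size of $N$ at which $\eps_N$ stops being exponentially small
 & $e^{\mathsf I}$ & $(1.444\ldots)^d$\\
bound used by the accept-reject step & $|q|_\infty$ & $1.8^d$\\
ratio entering the one-step mixing bounds & $\sigma_+/\sigma_-$ & $9^d$\\
\hline
\end{tabular}
\end{center}
For every exponential growth rate of $N$ strictly between the first and the third
of these, FFBSm is consistent uniformly in time as $d\to\infty$. Yet, by
Lemma~\ref{lem:far}, a backward move from a given particle leaves the family of
the true parent only with exponentially small probability.

\appendix
\section{Technical results}

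\begin{lem}\label{lem:sn}
Let $(w_j,y_j)$, $j\in[N]$, be i.i.d., with $1\le w_1\le b$, $\E[w_1y_1]=0$ and
$v=\E y_1^2<\infty$. Let $R=\sum_jw_jy_j/\sum_jw_j$.
\begin{enumerate}
\item[(a)] $|\E R|\le b^2\E|y_1|/N$ and $v/(b^2N)\le\E R^2\le b^2v/N$.
\item[(b)] If $|y_1|\le1$ and $|\lambda|\le N/(2b)$, then
$\log\E e^{\lambda(R-\E R)}\le4b^2\lambda^2v/N$.
\item[(c)] If $|y_1|\le1$, then $\E|R|^3\le2b^3(v/N)(v/N+1/N^2)^{1/2}$.
\item[(d)] Let $(w_j,z_j)$ be i.i.d.\ with $z_1\ge0$ bounded. Put
$\bar z=\E[w_1z_1]/\E w_1$ and $Z=\sum_jw_jz_j/\sum_jw_j$. Then
$\E Z\le(1+2b^3/N)\bar z$. If $z_1\le1$ and $0\le\Lambda\le N/(2b)$, then
\[
\log\E e^{\Lambda Z}\le\Lambda\bar z\,\{1+8b^3(1+\Lambda)/N\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $w'=\sum_{j\ge2}w_j$. Since $w_1y_1$ is centered and independent of $w'$,
\[
\E R=N\,\E\Big[w_1y_1\Big(\frac1{w_1+w'}-\frac1{1+w'}\Big)\Big].
\]
The inner difference is at most $b/N^2$ in absolute value, which gives the first
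bound in (a). Let $Y=N^{-1}\sum_jw_jy_j$. Then $|Y|/b\le|R|\le|Y|$ and
$v/N\le\E Y^2\le b^2v/N$, which completes (a).

If $|y_1|\le1$, then $\E Y^4\le b^4(3v^2/N^2+v/N^3)$, and (c) follows from the
Cauchy--Schwarz inequality. For (b), let $R'$ be an independent copy of $R$. By
convexity, and by $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E e^{\lambda(R-\E R)}\le\E\cosh\{\lambda(R-R')\}\le\E\cosh(2\lambda R)\le
\E\cosh(2\lambda Y)\le\Big(1+\frac{4b^2\lambda^2v}{N^2}\Big)^N .
\]
For (d), apply (a) and (b) to $y_j=z_j-\bar z$. Here $\E|y_1|\le2b\bar z$, and
$v\le\E|y_1|$ if $z_1\le1$.
\end{proof}

The last lemma is a standard lower tail bound for self-bounding functions. We
derive the form that we use.

\begin{lem}\label{lem:sb}
Let $Z\ge0$ be a bounded function of finitely many independent random variables,
and let $Z_i$ be a function of all of them but the $i$th. If $0\le Z-Z_i\le1$ for
all $i$ and $\sum_i(Z-Z_i)\le3Z$, then $\E e^{-Z}\le e^{-\E Z/4}$.
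\end{lem}

\begin{proof}
Let $\varphi(x)=e^x-x-1$. The modified logarithmic Sobolev inequality
\citep[Theorem 6.6]{blm} states that, for all real $\lambda$,
\[
\lambda\E[Ze^{\lambda Z}]-\E[e^{\lambda Z}]\log\E[e^{\lambda Z}]\le
\sum_i\E\big[e^{\lambda Z}\varphi(-\lambda(Z-Z_i))\big].
\]
Take $\lambda=-u$ with $u\in(0,1]$, and put $G(u)=-\log\E e^{-uZ}$. Since
$\varphi(ux)\le u^2x$ for $x\in[0,1]$, we get $G-uG'\le3u^2G'$. This means that
$(1+3u)G(u)/u$ is nondecreasing. Its limit at $0$ is $\E Z$, so
$4G(1)\ge\E Z$.
\end{proof}

\end{document}
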